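# PARTIALLY CORRECTED ADJOINT UPDATES ALONG NOISY PARAMETER PATHS FOR OPTIMAL CONTROL PROBLEMS WITH MIXED CONTROL-STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilinear elliptic control problem with mixed control-state constraints is considered, whose parameter is sampled with time step $h$. The solution is followed by one adjoint update per sample, at the cost of one linear solve, and a fraction $\tau$ of the current residual is fed back. The data are of class $C^{1,1}$, and the analysis is local near a solution with separated active sets which satisfies regularity and second-order sufficient conditions. Strict complementarity is not assumed. For every sufficiently small $\tau>0$, the scheme is shown to be stable along arbitrary parameter sequences with small steps. For Itô processes with bounded coefficients and a volatility that is $\frac12$-Hölder in mean square, the mean error in $L^2$ is $O(h)$, although the increments have size $h^{1/2}$. An example shows that this order is sharp and that both customary choices, $\tau=0$ and $\tau=1$, can fail to converge.

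## 1 Introduction

We study the parametric problem

$$
\begin{aligned}
&\text{Minimize}\quad \tfrac12\|y-y_d(\theta)\|_{L^2(\Omega)}^2+\tfrac{\gamma(\theta)}2\|u-u_d(\theta)\|^2_{L^2(\Omega)}\\
&\text{s.t.}\quad -\Delta y+d(y,\theta)=u+f(\theta)\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\\
&\text{and}\quad u+b_i(\theta)y-c_i(\theta)\ge0\ \text{ in }\Omega,\quad i=1,\dots,s.
\end{aligned}
\tag{$\mathbf P(\theta)$}
$$

Griesse and Wachsmuth [8], building on [7], introduced an adjoint update for this problem. It predicts $u[\theta+\vartheta]$ from the exact solution at $\theta$ with an error $o(|\vartheta|)$ in $L^\infty$. They suggested using it in model predictive control.

In that application each update starts from the previous approximation, so it sees the wrong active set. Moreover, the parameter is measured, and its path may be as rough as a Brownian motion. Can adjoint updates follow such a parameter? The one-step estimate does not decide this, since it is not uniform in $\theta$ where the active set changes.

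The answer depends on how the residual of the optimality system is treated. We subtract $\tau$ times this residual from the right-hand side of the sensitivity system, which requires no further solve. The value $\tau=0$ gives the plain update, and $\tau=1$ gives the usual combination of a predictor with a semismooth Newton step. Under the assumptions below, for parameters near a reference value and sufficiently small steps, we prove the following.

1. For small $\tau>0$, the error is bounded by an exponentially weighted sum of local defects of the *exact* solutions. No regularity of the parameter sequence is needed (Theorem 4.1).
2. For such $\tau$ and a Hilbert space of parameters, the mean error in $L^2$ is of second order in the increments. It is $O(h)$ for a class of Itô processes and $O(h^2)$ for $C^{1,1}$ paths. In $L^\infty$, every order below $1+2/N$ in the increments is obtained, where $N$ is the space dimension (Theorem 5.2).
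3. There are a linear-quadratic instance of $(\mathbf P(\theta))$ and an Itô process for which neither $\tau=0$ nor $\tau=1$ converges, while every small $\tau>0$ has mean error of exact order $h$ (Theorem 6.1).

We briefly review related work. Real-time iterations go back to [4]. Tracking results which allow changes of the active set can be found in [5, 11, 15]. They rest on solving, exactly or approximately, a linearized variational inequality or a quadratic program in each step. For a linear-quadratic problem, the linearized inequality is the original problem. The closest method using only linear systems appears to be the finite-dimensional semismooth predictor-corrector method of [12]. We know of no earlier mean second-order estimate with one linear solve per sample and without strict complementarity.

Semismooth Newton steps are primal-dual active set steps [9]. For a fixed parameter they can be globalized by a line search [10, 14]. Undamped, they can cycle for matrices [2, 3], and our example transfers the cycle of [3] to an elliptic problem. Feeding back part of a residual is an old remedy against drift [1]. Proposition 5.1 adapts ideas from the inverse mapping theorem for delta-convex maps of Veselý and Zajíček [13], see also [6].

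The scheme is defined in Section 2. Section 3 treats the linearized system and shows that coercivity limits the chattering of active sets. Stability is proved in Section 4 and the mean estimates in Section 5. Section 6 contains the example.

**Standing Assumptions.** The domain $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is bounded and of class $C^{1,1}$. We put $Y=H^2(\Omega)\cap H_0^1(\Omega)$ and write $\|\cdot\|_q$ for $L^q$ norms. The parameter lies in a normed space $(\Theta,|\cdot|)$, and $(\bar y,\bar u)$ is a local solution for $\bar\theta$. Let $L=-\Delta+d_y(\bar y,\bar\theta)$.

- **(A1)** Near $\bar\theta$, the maps $y_d,f$ (into $L^2$), $u_d,b_i,c_i$ (into $L^\infty$) and $\gamma>0$ are of class $C^{1,1}$.
- **(A2)** The function $d$ is measurable in the space variable, and $d_y\ge0$. For bounded $y$ and $\theta$ near $\bar\theta$, both $d$ and $d_y$ are bounded in $C^{1,1}$ with respect to $(y,\theta)$, uniformly in space.
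- **(A3)** There is $\hat u\in L^\infty(\Omega)$ such that all functions $\hat u+b_i(\bar\theta)L^{-1}\hat u-c_i(\bar\theta)$ have a positive lower bound.
- **(A4)** For some $\sigma>0$, the sets $S_i=\{\bar u+b_i(\bar\theta)\bar y-c_i(\bar\theta)\le\sigma\}$ are pairwise disjoint. We put $S=\bigcup S_i$, $b=\sum1_{S_i}b_i$ and $c=\sum1_{S_i}c_i$.
- **(A5)** The operator $L+b(\bar\theta):Y\to L^2(\Omega)$ is bijective.

By [8, Proposition 2.1], there are a unique adjoint state $\bar p\in Y$ and unique bounded multipliers. Let $\bar\mu$ be the sum of the multipliers.

- **(A6)** There are $\alpha,\mu_*>0$ such that
$$
\mathcal Q(y,u):=\int_\Omega\big(1+d_{yy}(\bar y,\bar\theta)\bar p\big)y^2+\gamma(\bar\theta)u^2\ \ge\ \alpha\|u\|_2^2
$$
whenever $y\in Y$, $Ly=u$, and $u+b(\bar\theta)y=0$ on $A:=\{\bar\mu>\mu_*\}$.

These are the hypotheses of [8], with smoother dependence on $\theta$. We write $T=S\setminus A$ and extend functions on subsets of $\Omega$ by zero.

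## 2 Optimality Conditions and Update Scheme

Let $x=(y,p,\phi)\in X:=Y\times Y\times L^\infty(S)$ and $Z:=L^2(\Omega)^2\times L^\infty(S)$. With all data evaluated at $\theta$, define

$$
F(x,\theta)=\begin{pmatrix}
-\Delta y+d(y,\theta)-f-u_d-(p+\phi^+)/\gamma\\
-\Delta p+d_y(y,\theta)p+y-y_d-b\phi^+\\
\phi-\gamma(c-by-u_d)+p
\end{pmatrix}\in Z .
$$

We use the following result from [8, Theorems 4.2, 4.3 and 5.1]. Near $\bar\theta$, the equation $F(x,\theta)=0$ has a Lipschitz continuous branch $x[\theta]\in X$ through the reference point $\bar x$. The control $u[\theta]=u_d+(p[\theta]+\phi[\theta]^+)/\gamma$ is locally optimal for $(\mathbf P(\theta))$, and $\phi[\theta]^+$ is the sum of its multipliers.

Let $\pi x=\phi$ and $B(\theta)a=(-a/\gamma,-ba,0)$, so that $F(x,\theta)-B(\theta)\phi^+$ is differentiable in $x$. For measurable $\chi:S\to[0,1]$, let $J(x,\theta,\chi)$ be the sum of this derivative and $B(\theta)\chi\pi$. A characteristic function $\chi$ is *compatible* with $\phi$ if $\chi\phi=\phi^+$.

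**The scheme.** Let parameters $\theta_0,\theta_1,\dots$ be given, and put $\vartheta_k=\theta_{k+1}-\theta_k$. Start from $x_0=x[\theta_0]$. In step $k$, choose any $\chi_k$ compatible with $\phi_k$, set $J_k=J(x_k,\theta_k,\chi_k)$ and $r_k=F(x_k,\theta_k)$, and solve

$$
J_k\xi_k=-F_\theta(x_k,\theta_k)\vartheta_k-\tau r_k,\qquad x_{k+1}=x_k+\xi_k. \tag{2.1}
$$

The approximate control is $u_k=u_d(\theta_k)+(p_k+\phi_k^+)/\gamma(\theta_k)$.

If $\chi_0$ is chosen on $\{\phi_0=0\}$ according to the sign of the directional derivative of $\phi$, then $u_1$ is the adjoint update [8, (5.9)]. With the simpler rule $\chi_k=1_{\{\phi_k>0\}}$, each step is one linear solve.

We call $q$ *admissible* if $q=1$ or $N/2<q\le2$. Put $q^*=2$ in the first case and $q^*=\infty$ in the second, and

$$
\|x\|_{X_q}=\|y\|_{q^*}+\|p\|_{q^*}+\|\phi\|_{q^*},\qquad
\|r\|_{Z_q}=\|r^1\|_q+\|r^2\|_q+\|r^3\|_{q^*}.
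$$

For $x$ and $x'=x+\xi$ in a bounded subset of $L^\infty$, assumptions (A1) and (A2) give

$$
\begin{gathered}
F(x',\theta+\vartheta)-F(x,\theta)=J(x,\theta,\chi)\xi+F_\theta(x,\theta)\vartheta+B(\theta)\big(\phi'^+-\phi^+-\chi\pi\xi\big)+\mathcal R,\\
\|\mathcal R\|_{Z_q}\le C\big(|\vartheta|^2+\||\xi|^2\|_{q^*}\big).
\end{gathered}\tag{2.2}
$$

## 3 Properties of the Linearized System

Let $\mathcal N_\varepsilon=\{(x,\theta):\|x-\bar x\|_\infty+|\theta-\bar\theta|<\varepsilon\}$. A *weight* is a measurable $\chi:S\to[0,1]$ with $\chi=1$ on $A$.

**Lemma 3.1.** *There are $\varepsilon,\nu>0$ such that $\phi>0$ on $A$ for all $(x,\theta)\in\mathcal N_\varepsilon$, and the following statements hold uniformly on $\mathcal N_\varepsilon$ for each admissible $q$.*

*(i) For every weight $\chi$, the operator $J=J(x,\theta,\chi):X\to Z$ is bijective, and $\|\xi\|_{X_q}\le C\|J\xi\|_{Z_q}$.*

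*(ii) Put $P=J(x,\theta,1_A)^{-1}$ and $Ga=(\pi PB(\theta)a)|_T$ for $a\in L^2(T)$. Then $\|Ga\|_2\le C\|a\|_1$ and*

$$
(a+Ga,a)\ge\nu\|a\|_2^2. \tag{3.1}
$$

*Moreover, if $J\xi=r$, then $v=(\pi\xi)|_T$ satisfies*

$$
v+G(\chi v)=\pi Pr\quad\text{on }T. \tag{3.2}
$$

*(iii) If also $(x',\theta)\in\mathcal N_\varepsilon$, then $\|x-x'\|_{X_q}\le C\|F(x,\theta)-F(x',\theta)\|_{Z_q}$.*

*Proof.* We begin at $(\bar x,\bar\theta)$. Suppose that $\hat a\in L^2(S)$ and

$$
Ly=u:=(p+\hat a)/\gamma,\qquad Lp+(1+d_{yy}\bar p)y=b\hat a,\qquad v=-\gamma by-p\ \text{ on }S,
$$

with $\hat a=v$ on $A$. Then $\hat a-v=\gamma(u+by)$ on $S$. Testing the second equation with $y$ and using (A6), we find

$$
(\hat a,\hat a-v)_S=\gamma\,\mathcal Q(y,u)\ge\gamma\alpha\|u\|_2^2 .
$$

We also have $(L+b)p=\gamma bu-(1+d_{yy}\bar p)y$. By (A5), it follows that

$$
\|y\|_2^2+\|p\|_2^2+\|\hat a\|_2^2\le C(\hat a,\hat a-v)_S. \tag{3.3}
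$$

The choice $\hat a=1_Av$ shows that $J(\bar x,\bar\theta,1_A)$ is injective.

Eliminating $v$ turns any operator $J$ into $-\Delta+\mathcal C:Y^2\to L^2(\Omega)^2$, with a bounded matrix function $\mathcal C$. This is a Fredholm operator of index zero, so $P$ exists. The adjoint $-\Delta+\mathcal C^\top$ is then bijective as well. Since $Y\subset L^\infty$, duality gives $\|Pr\|_{X_1}\le C\|r\|_{Z_1}$, and hence the bound on $G$. For $(y,p,v)=-PBa$ and $\hat a=a+1_Av$, inequality (3.3) yields (3.1).

The equation $J\xi=r$ means $\xi=P(r-B1_T\chi\pi\xi)$, which implies (3.2). Test (3.2) with $a=\chi v$ and use $(v,a)\ge\|a\|_2^2$. This gives $\nu\|a\|_2\le\|\pi Pr\|_2$, and therefore the estimate in (i) for $q=1$.

This estimate and (3.1) persist under small $L^\infty$ perturbations of the coefficients, after a change of constants. Bijectivity follows from the Fredholm property. For $N/2<q\le2$, the estimate follows from the case $q=1$ and the boundedness of $\Delta^{-1}:L^q\to L^\infty$.

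Finally, $\phi^+-\phi'^+=\chi(\phi-\phi')$ for some weight $\chi$. Thus $F(x,\theta)-F(x',\theta)=\tilde J(x-x')$, where $\tilde J$ is the average of $J(\cdot,\theta,\chi)$ over the segment from $x'$ to $x$. The perturbation argument applies to $\tilde J$ and proves (iii). □

The next lemma is the main tool. Over sufficiently many steps, the directions generated by (3.2) cannot keep jumping unless the right-hand side does.

**Lemma 3.2.** *Let $G\in\mathcal L(L^2(T))$ satisfy (3.1), and let $\epsilon>0$. There is an integer $m\ge1/\epsilon$, depending only on $\epsilon$, $\nu$ and a bound for $\|G\|$, with the following property.*

*Let $w_k\in L^2(T)$ and characteristic functions $\chi_k$ be given for $0\le k<m$. Suppose that at almost every point, either $\chi_k$ is independent of $k$, or there are numbers $\psi_k$ with $\psi_{k+1}-\psi_k=w_k$ and $\chi_k\psi_k=\psi_k^+$. Then, with $g_k=w_k+G(\chi_kw_k)$,*

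$$
\sum_{k=0}^{m-2}\|w_{k+1}-w_k\|_2\le\epsilon m\Big(\max_k\|w_k\|_2+\sum_{k=0}^{m-2}\|g_{k+1}-g_k\|_2\Big).
$$

*Proof.* We normalize the bracket to be $1$ and take $m=M^{M+1}$ with a large integer $M$. Sequences carry the scalar product $\langle w,w'\rangle=\frac1m\sum_k(w_k,w_k')$, with norm $\|\cdot\|_*$.

*Step 1: Choice of a scale.* Let $E_j$ average a sequence over consecutive blocks of length $M^j$. These are nested orthogonal projections, and $\|w\|_*\le1$. Hence there is $j\in\{1,\dots,M\}$ with

$$
\|E_jw-E_{j+1}w\|_*^2\le1/M. \tag{3.4}
$$

Put $l=M^j$ and denote $E_j$ by a bar. Blocks of length $l$ are called short, and blocks of length $Ml$ long. Since the variation of $g$ is at most $1$, we have $\|g-\bar g\|_*^2\le l/m\le1/M$.

*Step 2: Use of coercivity.* Let $a_k=\chi_kw_k$ and $a_k'=w_k-a_k$. Then $a_ka_k'=0$ and $(I+G)a_k+a_k'=g_k$. Subtract the averages and test with $a-\bar a$. Because $\langle a'-\bar a',a-\bar a\rangle=-\langle\bar a,\bar a'\rangle$, we obtain

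$$
\nu\|a-\bar a\|_*^2\le\|g-\bar g\|_*\|a-\bar a\|_*+\langle\bar a,\bar a'\rangle. \tag{3.5}
$$

*Step 3: The last term of (3.5).* Fix a point of $T$ and a long block. Let $z_1,\dots,z_M$ be the means of $w$ on its short blocks, $z$ their mean, and $\varsigma^2$ the mean of $w^2$ on the long block. Call a short block *mixed* if $\chi_k$ is not constant on it. On the $i$-th short block, $\bar a\bar a'\le z_i^2/4$, and $\bar a\bar a'=0$ unless the block is mixed.

Suppose that mixed blocks exist, and let $i_1$ and $i_2$ be the first and the last. On each of them, $\psi$ takes a nonnegative and a nonpositive value. The sum of $|w_k|$ over a short block is at most $l\sqrt M\varsigma$. This number therefore bounds $|\psi|$ at the start of block $i_1$ and at the end of block $i_2$, so

$$
|z_{i_1}+\dots+z_{i_2}|\le2\sqrt M\varsigma .
$$

Using $z_i^2\le(z_i-z)^2+2zz_i$ and $|z|\le\varsigma$, we get

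$$
\sum_{i=i_1}^{i_2}z_i^2\le\sum_{i=1}^M(z_i-z)^2+4\sqrt M\varsigma^2 .
$$

Divide by $M$, average over the long blocks and integrate over $T$. By (3.4), $\langle\bar a,\bar a'\rangle\le2M^{-1/2}$.

*Step 4: Conclusion.* Now (3.5) and the identity $w-\bar w=g-\bar g-G(a-\bar a)$ give $\|w-\bar w\|_*\le CM^{-1/4}$. Hence

$$
\sum_k\|w_{k+1}-w_k\|_2\le2m\|w-\bar w\|_*+2m/l\le CmM^{-1/4},
$$

and it remains to choose $M$ large. □

## 4 Stability of the Update Scheme

Write $x_k^*=x[\theta_k]$, $\xi_k^*=x_{k+1}^*-x_k^*$ and $v_k^*=\pi\xi_k^*$. For an integer $K$ and an admissible $q$, the *local defect* is

$$
D_k=\|\omega_k\|_q+|\vartheta_k|^2,\qquad \omega_k=\big(K|v_k^*|-|\phi_k^*|\big)^+. \tag{4.1}
$$

It depends only on the exact solutions. The function $\omega_k$ is supported where $\phi_k^*$ is less than $K$ increments away from a change of sign.

Fix $U=B_\varrho(\bar\theta)$ such that $(x[\theta],\theta)\in\mathcal N_{\varepsilon/2}$ for all $\theta\in U':=B_{2\varrho}(\bar\theta)$.

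**Theorem 4.1.** *Let $q$ be admissible. There is $\tau_0>0$ such that for every $\tau\in(0,\tau_0]$ there are $K\in\mathbb N$ and $\delta,C_\tau>0$ with the following property. If $\theta_0,\dots,\theta_n\in U$ and $|\vartheta_k|\le\delta$ for all $k<n$, then (2.1) is well defined and*

$$
\|x_n-x[\theta_n]\|_{X_q}+\|u_n-u[\theta_n]\|_{q^*}\le C_\tau\sum_{k<n}e^{-\tau(n-k)/2}D_k. \tag{4.2}
$$

*The constants do not depend on $n$, on the sequence, or on the choice of the $\chi_k$.*

Since $D_k\le CK|\vartheta_k|$, the case $q=2$ gives

$$
\max_k\|u_k-u[\theta_k]\|_\infty\le C_\tau\max_k|\vartheta_k|.
$$

In particular, the scheme converges uniformly along every continuous path $[0,1]\to U$.

We prepare the proof by two lemmas, in which $\|r\|$ stands for $\|r\|_{Z_q}$. Let $0<\eta\le\tau\le\frac12$. We call step $k$ *regular* if

$$
(x_k,\theta_k)\in\mathcal N_\varepsilon\quad\text{and}\quad\max\{|\vartheta_k|,\ \|r_k\|_{Z_2},\ 1/K\}\le\eta .
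$$

Constants $C$ are independent of $\tau,\eta,K$ and $m$. We abbreviate

$$
v_k=\pi\xi_k,\qquad w_k=v_k-v_k^*,\qquad e_k=\phi_k-\phi_k^*,\qquad\lambda_k=\phi_{k+1}^+-\phi_k^+-\chi_kv_k .
$$

Compatibility implies $(\chi_{k+1}-\chi_k)\phi_k\le0$, and so

$$
0\le\lambda_k=(\chi_{k+1}-\chi_k)\phi_{k+1}\le(\chi_{k+1}-\chi_k)v_k. \tag{4.3}
$$

The sum of the $\lambda_k$ is the discrete counterpart of the local time term in Tanaka's formula.

**Lemma 4.2.** *In a regular step,*

$$
\|r_{k+1}-(1-\tau)r_k-B(\theta_k)\lambda_k\|\le C(\eta\|r_k\|+D_k), \tag{4.4}
$$

$$
\|J_k(\xi_k-\xi_k^*)+\tau r_k\|\le C(\eta\|r_k\|+D_k), \tag{4.5}
$$

$$
\|r_{k+1}-r_k\|+\|\xi_k-\xi_k^*\|_{X_q}\le C(\tau\|r_k\|+D_k). \tag{4.6}
$$

*Proof.* Split $\xi_k$ according to the two terms on the right of (2.1). Lemma 3.1(i) gives

$$
\||\xi_k|^2\|_{q^*}\le C\big(|\vartheta_k|^2+\|r_k\|_{Z_2}\|r_k\|\big),
$$

so (4.4) follows from (2.2).

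Next apply (2.2) to $x_k^*$ and $x_{k+1}^*$, with $\chi=\chi_k$. Replacing the argument $x_k^*$ of $J$ and $F_\theta$ by $x_k$ causes a pointwise error of at most $C|\vartheta_k||x_k-x_k^*|$. By Lemma 3.1(iii),

$$
\|J_k(\xi_k-\xi_k^*)+\tau r_k-B(\theta_k)\zeta_k\|\le C(\eta\|r_k\|+|\vartheta_k|^2),
$$

where $\zeta_k=(\phi_{k+1}^*)^+-(\phi_k^*)^+-\chi_kv_k^*$. We have $|\zeta_k|\le|v_k^*|$, and $\zeta_k$ vanishes unless $|\phi_k^*|\le|e_k|+|v_k^*|$. Since $K|v_k^*|\le|\phi_k^*|+\omega_k$, it follows that

$$
|\zeta_k|\le\frac{|e_k|+\omega_k}{K-1}.
$$

This proves (4.5), and with it the bound on $\xi_k-\xi_k^*$ in (4.6).

Similarly, $\lambda_k\le|w_k|+|v_k^*|$, and $\lambda_k$ vanishes unless $|\phi_k^*|\le|e_k|+|w_k|+|v_k^*|$. Hence

$$
\lambda_k\le|w_k|+\frac{|e_k|+|w_k|+\omega_k}{K-1}.
$$

Inserting this into (4.4) completes the proof of (4.6). □

The bound just obtained for $\lambda_k$ has the same order as the damping term $\tau r_k$. It therefore gives no decrease of the residual in a single step. Lemma 3.2 provides a decrease over $m$ steps.

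**Lemma 4.3.** *There are $m\ge2$ and $\tau_0\in(0,1/m]$ such that the following holds for each $\tau\in(0,\tau_0]$ and all sufficiently small $\eta$. If steps $j,\dots,j+m-1$ are regular and $\sum_{k=j}^{j+m-1}D_k\le\eta\|r_j\|$, then*

$$
\|r_{j+m}\|\le(1-m\tau/2)\|r_j\|.
$$

*Proof.* Shift the indices so that $j=0$, and put $R=\|r_0\|$. By (4.6) we may assume $R>0$. Let $\epsilon>0$ be chosen later, take $m$ from Lemma 3.2, and suppose $m\tau\le1$. We write $o(1)$ for quantities that tend to zero with $\eta$, uniformly for fixed $m$ and $\tau$. From (4.6), for $k<m$,

$$
\|r_k\|\le CR,\qquad\|r_{k+1}-r_k\|+\|\xi_k-\xi_k^*\|_{X_q}\le C\tau R. \tag{4.7}
$$

In particular, $\|e_k\|_{q^*}\le CR$ for $k\le m$.

*Step 1: Freezing the coefficients.* Take $P$ and $G$ at $(x_0,\theta_0)$. We have $\|x_k-x_0\|_\infty+|\theta_k-\theta_0|\le Cm\eta$. Thus (4.5) and (3.2) yield

$$
w_k+G(\chi_kw_k)=-\tau\pi Pr_k+o(1)R\quad\text{in }L^2(T). \tag{4.8}
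$$

*Step 2: The exact solution hardly moves where the iterates switch.* Let $V$ be the set on which $\chi_0,\dots,\chi_m$ do not all agree. For small $\eta$ it is contained in $T$. Put $z=\sum_{k<m}|v_k^*|$.

At a point of $V$, some $\phi_k$ is nonnegative and some $\phi_k$ is nonpositive. Hence $|\phi_i^*|\le z+\max_k|e_k|$ for all $i\le m$. Summing the inequalities $K|v_i^*|\le|\phi_i^*|+\omega_i$ gives

$$
Kz\le m\big(z+\max_k|e_k|\big)+\sum_{k<m}\omega_k\quad\text{on }V.
$$

For $\eta\le1/(2m)$ we conclude that $\|1_Vz\|_q\le Cm^2\eta R$. Consequently, the set $V'=V\cap\{z>\eta^{1/2}R\}$ has measure $o(1)$.

*Step 3: Application of Lemma 3.2.* On $T$, put

$$
\tilde w_k=w_k+1_{V\setminus V'}v_k^*,\qquad\tilde\chi_k=1_{T\setminus V'}\chi_k .
$$

On $V\setminus V'$ we have $\tilde w_k=v_k$ and may take $\psi_k=\phi_k$. Elsewhere $\tilde\chi_k$ is independent of $k$. So Lemma 3.2 applies.

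Moreover, (4.8) remains true for $\tilde w_k$ and $\tilde\chi_k$. Indeed, $|\tilde w_k-w_k|\le\eta^{1/2}R$ and $\|G(1_{V'}\chi_kw_k)\|_2\le C|V'|^{1/2}\|w_k\|_2$. With (4.7), we obtain

$$
\sum_{k=0}^{m-2}\|\tilde w_{k+1}-\tilde w_k\|_2\le C\epsilon m\tau R+o(1)R .
$$

Summation by parts in (4.3) gives

$$
\sum_{k<m}\lambda_k\le|\tilde w_0|+|\tilde w_{m-1}|+\sum_{k=0}^{m-2}|\tilde w_{k+1}-\tilde w_k|\quad\text{on }V\setminus V'.
$$

On $V'$ we use $\sum\lambda_k\le z+\sum|w_k|$. The $L^q(V')$ norm of this bound is $o(1)R$, because $q<q^*$. Outside $V$, all $\lambda_k$ vanish. As $\epsilon m\ge1$ and $q\le2$,

$$
\Big\|\sum_{k<m}\lambda_k\Big\|_q\le C\epsilon m\tau R+o(1)R .
$$

*Step 4: Conclusion.* Sum (4.4) over $k<m$. Since $\lambda_k\ge0$ and $B(\theta_k)$ acts by bounded multiplications, (4.7) gives

$$
\|r_m-(1-m\tau)r_0\|\le C(m\tau+\epsilon)\,m\tau R+o(1)R .
$$

Choose first $\epsilon$ with $C\epsilon\le\frac18$, which fixes $m$. Then choose $\tau_0\le1/m$ with $Cm\tau_0\le\frac18$. Finally, choose $\eta$ so small that $o(1)\le m\tau/4$. □

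*Proof of Theorem 4.1.* Take $\tau_0$ and $\eta$ such that Lemma 4.3 holds for both exponents $q$ and $2$, and fix $K\ge1/\eta$.

Consider $m$ consecutive regular steps. Either Lemma 4.3 applies, or $\|r_j\|\le\eta^{-1}\sum D_k$ and we use (4.6). In both cases,

$$
\|r_{j+m}\|\le e^{-m\tau/2}\|r_j\|+C_\tau\sum_{k=j}^{j+m-1}D_k .
$$

We iterate this inequality and use (4.6) for an incomplete last block. As long as all steps before $j$ are regular, we get

$$
\|r_j\|\le C_\tau\sum_{k<j}e^{-\tau(j-k)/2}D_k. \tag{4.9}
$$

For the exponent $2$, this gives $\|r_i\|_{Z_2}\le C_\tau\delta$ for $i\le j$. Lemma 3.1(iii) at $j-1$ and (4.6) then give $\|x_j-x_j^*\|_\infty\le C_\tau\delta$. If $\delta$ is small, step $j$ is therefore regular as well. By induction all steps are regular, and (4.2) follows from (4.9) and Lemma 3.1(iii). □

## 5 Mean Error Estimates

From now on, $\Theta$ is a separable Hilbert space. A single defect $D_k$ can be as large as $|\vartheta_k|$. We show that all defects are bounded by second differences of one convex function, which telescope along a path. We write

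$$
\Delta_2\rho(\theta;\vartheta)=\rho(\theta+\vartheta)+\rho(\theta-\vartheta)-2\rho(\theta).
$$

**Proposition 5.1.** *If the radius $\varrho$ is small enough, there is a convex Lipschitz function $\rho:\Theta\to\mathbb R$, independent of $K$, such that for $q=1$,*

$$
D_k\le\Delta_2\rho(\theta_k;K\vartheta_k)\qquad\text{whenever }\theta_k\in U\text{ and }K|\vartheta_k|\le\varrho .
$$

*Proof.* For $\theta,\theta'\in U'$, put

$$
\begin{gathered}
\chi_\theta=1_{\{\phi[\theta]>0\}},\qquad\Phi_\theta=-\pi J(x[\theta],\theta,\chi_\theta)^{-1}F_\theta(x[\theta],\theta),\\
\zeta=\phi[\theta']^+-\chi_\theta\phi[\theta']\ge0,\qquad\beta_\theta(\theta')=\|\zeta\|_1+|\theta'-\theta|^2 .
\end{gathered}
$$

*Step 1: Finitely many types of active sets.* Let $(y,p,v)=-J(x[\theta],\theta,\chi_\theta)^{-1}B(\theta)\zeta$. By (2.2),

$$
e:=\phi[\theta']-\phi[\theta]-\Phi_\theta(\theta'-\theta)=v+O(|\theta'-\theta|^2),\qquad\|e\|_2\le C\beta_\theta(\theta'). \tag{5.1}
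$$

Lemma 3.1 and the equations for $(y,p,v)$ give $\|\Delta y\|_1+\|\Delta p\|_1\le C\|\zeta\|_1$ and $v=-\gamma(\theta)b(\theta)y-p$. For any function $\psi$ on $S$ with $|\psi|\le1$, it follows that

$$
|(\psi,v)|\le C\|\zeta\|_1\big(\|\Delta^{-1}(b(\bar\theta)\psi)\|_\infty+\|\Delta^{-1}\psi\|_\infty+\varrho\big).
$$

We take $\varrho$ with $C\varrho\le\frac14$. The operator $\Delta^{-1}:L^2\to L^\infty$ is compact. Hence there are finitely many characteristic functions $\chi^i$, and for each $\theta\in U'$ a *type* $i$, such that

$$
|(\chi_\theta-\chi^i,e)|\le\tfrac12\|\zeta\|_1+C_1|\theta'-\theta|^2\quad\text{for all }\theta'\in U'.
$$

*Step 2: Construction of $\rho$.* Define the Lipschitz functions

$$
g_j(\theta')=\int_S\big(\phi[\theta']^+-\chi^j\phi[\theta']\big)+(C_1+1)|\theta'|^2 .
$$

The integral equals $\|\zeta\|_1+(\chi_\theta-\chi^j,\phi[\theta'])$. Thus there are affine functions $\ell_{j,\theta}$, with uniformly bounded slopes, such that

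$$
(g_j-\ell_{j,\theta})(\theta')=\|\zeta\|_1+(\chi_\theta-\chi^j,e)+(C_1+1)|\theta'-\theta|^2 .
$$

If $\theta$ has type $i$, then on $U'$,

$$
g_i-\ell_{i,\theta}\ge\tfrac12\beta_\theta,\qquad|g_j-\ell_{j,\theta}|\le C_2\beta_\theta\quad\text{for all }j. \tag{5.2}
$$

So $2C_2\ell_{i,\theta}$ and $\ell_{j,\theta}+2C_2\ell_{i,\theta}$ are minorants of $2C_2g_i$ and $g_j+2C_2g_i$, respectively, and both are exact at $\theta$. Their suprema $Q_i$ and $P_{ij}$ over all $\theta$ of type $i$ are convex and Lipschitz. At every point of type $i$ we have $g_j=P_{ij}-Q_i$.

Lemma A.1 yields convex Lipschitz functions $\rho_j$ on $U'$ with $\Delta_2g_j\le\Delta_2\rho_j$. Put $\rho=2\sum_j\rho_j$ and extend it to a convex Lipschitz function on $\Theta$. By (5.2),

$$
\beta_\theta(\theta+\vartheta)+\beta_\theta(\theta-\vartheta)\le\Delta_2\rho(\theta;\vartheta)\qquad\text{if }\theta\pm\vartheta\in U'. \tag{5.3}
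$$

*Step 3: The defect.* Drop the index $k$, and write $\phi=\phi[\theta]$ and $w=\Phi_\theta\vartheta$. Pointwise,

$$
(K|w|-|\phi|)^+=\sum_\pm\big[(\phi\pm Kw)^+-\chi_\theta(\phi\pm Kw)\big].
$$

By (5.1), the integral of this function is at most $C\sum_\pm\beta_\theta(\theta\pm K\vartheta)$. Also $\|v^*-w\|_1\le C\beta_\theta(\theta+\vartheta)$. Convexity gives $K\Delta_2\rho(\theta;\vartheta)\le\Delta_2\rho(\theta;K\vartheta)$. Hence (5.3) proves the claim, after multiplying $\rho$ by a constant. □

We keep this radius $\varrho$, which does not depend on $\tau$. For a path $\theta(\cdot)$ with $\theta(0)\in U$, put $h=1/n$ and $\theta_k=\theta(kh)$. Let $n^*$ be the largest $k\le n$ such that $\theta_0,\dots,\theta_k\in U$ and $|\vartheta_j|\le\delta$ for $j<k$.

**Theorem 5.2.** *Let $N/2<q\le2$, let $\tau>0$ be sufficiently small, and let $\delta>0$ be sufficiently small depending on $\tau$. Consider one of the following cases.*

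*(a) The path is an Itô process $d\theta=a\,dt+\Sigma\,dW$, $t\ge0$, with bounded predictable coefficients and $\mathbb E\|\Sigma(t)-\Sigma(t')\|^2\le C|t-t'|$. Here $\Sigma$ is measured in the Hilbert–Schmidt norm. Put $\kappa=h^{1/2}$.*

*(b) The path is deterministic and of class $C^{1,1}$. Put $\kappa=h$.*

*Then, with $C$ independent of $n$,*

$$
\mathbb E\ h\sum_{k\le n^*}\big(\|x_k-x[\theta_k]\|_{X_1}+\|u_k-u[\theta_k]\|_2\big)\le C\kappa^2, \tag{5.4}
$$

$$
\mathbb E\ h\sum_{k\le n^*}\|u_k-u[\theta_k]\|_\infty\le C\kappa^{1+1/q}. \tag{5.5}
$$

Case (a) includes all diffusions with bounded Lipschitz coefficients, and the noise may be degenerate. The probability that some increment exceeds $\delta$ decays faster than any power of $h$.

*Proof.* Take $\tau_0$, $K$ and $\delta\le\varrho/K$ such that Theorem 4.1 holds for the exponents $1$ and $q$. A common $K$ exists because $D_k$ increases with $K$. We claim that

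$$
h\sum_{k<n}\mathbb E\,\Delta_2\rho(\theta_k;K\vartheta_k)\le C\kappa^2. \tag{5.6}
$$

In case (a), the Itô isometry gives

$$
\mathbb E\big|\theta(t+t')-\theta(t)-\Sigma(t)\big(W(t+t')-W(t)\big)\big|\le Ct'.
$$

Conditionally on the past at time $t$, each of the vectors $\pm K\Sigma(t)(W(t+h)-W(t))$ has the law of $\Sigma(t)(W(t+K^2h)-W(t))$. As $\rho$ is Lipschitz,

$$
\mathbb E\,\Delta_2\rho(\theta_k;K\vartheta_k)\le2\,\mathbb E\big[\rho(\theta_{k+K^2})-\rho(\theta_k)\big]+Ch .
$$

Summed over $k<n$, the right-hand side equals $2\sum_{j<K^2}\mathbb E[\rho(\theta_{n+j})-\rho(\theta_j)]+C$. This is bounded independently of $n$, which proves (5.6).

In case (b), extend the path to $\mathbb R$ in $C^{1,1}$. Then $\theta_k\pm K\vartheta_k=\theta_{k\pm K}+O(h^2)$. With $z_k=\rho(\theta_{k+K})-\rho(\theta_k)=O(h)$, we have

$$
\Delta_2\rho(\theta_k;K\vartheta_k)=z_k-z_{k-K}+O(h^2).
$$

The sum over $k<n$ is $O(h)$, and (5.6) holds again.

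The terms in (5.6) are nonnegative, and the weights in (4.2) are summable. Thus Proposition 5.1 gives (5.4).

For (5.5), denote the defects for the two exponents by $D_k^{(1)}$ and $D_k^{(q)}$. Since $\|\omega_k\|_\infty\le C|\vartheta_k|$, we have $D_k^{(q)}\le C|\vartheta_k|^{1-1/q}(D_k^{(1)})^{1/q}$. Hölder's inequality and $\mathbb E|\vartheta_k|\le C\kappa$ complete the proof. □

**Remark 5.3.** For a Brownian motion $\theta(t)=\theta_0+\Sigma W(t)$, no time average is needed. Here $\theta(t)$ has the law of $\theta_0+\sqrt t\,\Sigma W(1)$, so $\mathbb E[\rho(\theta_{k+K^2})-\rho(\theta_k)]\le C\sqrt{h/(k+1)}$. Estimate (4.2) then yields

$$
\mathbb E\big[1_{\{k\le n^*\}}\|u_k-u[\theta_k]\|_2\big]\le Ch/\sqrt t\qquad\text{at }t=kh>0 .
$$

## 6 An Example

In this section we use $\chi_k=1_{\{\phi_k>0\}}$ and put

$$
\mathcal E_n(\tau)=\mathbb E\ h\sum_{k=1}^n\|x_k-x[\theta_k]\|_{X_1}.
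$$

**Theorem 6.1.** *Let $N=2$. There are a linear-quadratic problem with $s=1$ and $\Theta=\mathbb R^2$ satisfying (A1)–(A6), a process as in Theorem 5.2(a) with values in $U$, and $c_0>0$, such that for all $n$:*

*(i) $\mathcal E_n(\tau)\ge c_0/(1+\tau n)$ for $0\le\tau\le1$, and in particular $\mathcal E_n(0)\ge c_0$;*

*(ii) $\mathcal E_n(1)\ge c_0$;*

*(iii) $\mathcal E_n(\tau)\le C_\tau/n$ for all sufficiently small $\tau>0$.*

*Proof.* We take $d=f=y_d=u_d=0$ and $\gamma=1$. Then $L=-\Delta$, and we put $Q=(I+L^2)^{-1}$.

*Step 1: Three points.* The integral kernel $\mathcal K$ of $Q$ is the reproducing kernel of $Y$ for the scalar product $(y,y')+(Ly,Ly')$. Let

$$
k(z,z')=\mathcal K(z,z')\big/\sqrt{\mathcal K(z,z)\mathcal K(z',z')}.
$$

We claim that there are $z_1,z_2,z_3\in\Omega$ such that the numbers $k_{ij}=k(z_i,z_j)$, $i\ne j$, lie in $(0,1)$ and satisfy

$$
k_{12}k_{13}k_{23}<k_{12}^2+k_{13}^2-1. \tag{6.1}
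$$

Fix a closed segment in $\Omega$, and let $\epsilon(l)$ be the maximum of $1-k$ over its pairs of points at distance $l$. The number $2(1-k(z,z'))$ is the squared distance of two normalized point evaluations in $Y^*$. Since $Y\subset C^{0,3/4}(\bar\Omega)$, we have $0<\epsilon(l)\le Cl^{3/2}$.

Suppose that (6.1) fails for all sufficiently close triples on the segment with midpoint $z_1$. Then $k_{23}\ge2-1/(k_{12}k_{13})$ for these triples. For small $l$ this gives

$$
\epsilon(2l)\le(1-\epsilon(l))^{-2}-1\le\tfrac52\epsilon(l).
$$

Iteration contradicts the bounds on $\epsilon$, because $\frac52<2^{3/2}$.

*Step 2: Sign patterns.* For small $\epsilon>0$, let

$$
M=\begin{pmatrix}1&k_{12}&-k_{13}\\k_{12}&1&-k_{23}\\-k_{13}&-k_{23}&1\end{pmatrix},\qquad
g=\begin{pmatrix}1\\ \epsilon\\-1/k_{13}-\epsilon\end{pmatrix}.
$$

The matrix $M$ is the Gram matrix of independent vectors, so it is positive definite. For $\mathcal I\subset\{1,2,3\}$, define $\psi\in\mathbb R^3$ by

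$$
\psi_{\mathcal I}=M_{\mathcal I\mathcal I}^{-1}g_{\mathcal I},\qquad\psi_{\mathcal I^c}=g_{\mathcal I^c}-M_{\mathcal I^c\mathcal I}\psi_{\mathcal I}.
$$

Its components have the following strict signs.

| $\mathcal I$ | signs of $\psi$ |
|---|---|
| $\emptyset$ or $\{2\}$ | $(+,+,-)$ |
| $\{1,2\}$ or $\{1,2,3\}$ | $(+,-,+)$ |
| $\{3\}$ or $\{1,3\}$ | $(-,-,-)$ |

The cases $\emptyset$, $\{2\}$ and $\{3\}$ follow by substitution. For $\{1,2\}$ and $\epsilon=0$,

$$
(1-k_{12}^2)\psi=\Big(1,\ -k_{12},\ \frac{k_{12}^2+k_{13}^2-1-k_{12}k_{13}k_{23}}{k_{13}}\Big).
$$

For $\{1,3\}$ we have $\psi_1=-k_{13}\epsilon/(1-k_{13}^2)$, while $(\psi_2,\psi_3)\to-(k_{23},1)/k_{13}$ as $\epsilon\to0$.

Adding an index $i$ to $\mathcal I$ divides $\psi_i$ by a positive Schur complement. The signs for $\{1,2,3\}$ can therefore be read off from $\{2,3\}$, $\{1,3\}$ and $\{1,2\}$. For $\{2,3\}$ and $\epsilon=0$,

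$$
\psi_1=\frac{k_{23}(k_{12}-k_{13}k_{23})}{k_{13}(1-k_{23}^2)},
$$

which is positive by (6.1).

Fix $\epsilon$. The signs are invariant under positive scaling of $M$, so they persist when $M$ is replaced by $I+\beta^2M$ with $\beta$ large. Fix such a $\beta$.

*Step 3: The control problem.* Let $S$ be the union of small discs $B_1,B_2,B_3$ of equal radius, centered at the $z_i$. Put

$$
b=\pm\beta\big(\mathcal K(z_i,z_i)|B_i|\big)^{-1/2}\quad\text{on }B_i,
$$

with signs $+,+,-$, and $b=0$ elsewhere. Regard $g$ as a function that is constant on each disc. Let $c(\theta)=\theta^1g-\theta^2$ on $S$, let the bound be $-1$ outside $S$, and take $\bar\theta=0$.

The reference solution is zero. Assumptions (A1), (A2) and (A6) hold with $A=\emptyset$, and (A4) holds with $\sigma=\frac12$. Since $\|b\|_{3/2}=O(|S|^{1/6})$, the operator $L+b$ is coercive for small discs. This gives (A5), and (A3) holds with $\hat u=1-b(L+b)^{-1}1$.

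Solving the state and adjoint equations, we find

$$
Ga=bQ(ba)+bLQa+LQ(ba)-Qa\quad\text{on }S.
$$

The operators $Q$ and $LQ=L^{-1}-QL^{-1}$ are bounded from $L^{3/2}$ to $L^\infty$. So the last three terms have norm $O(|S|^{1/6})$ on $L^\infty(S)$. Let $G^0$ be the operator that applies $\beta^2M$ to the three disc averages. As $\mathcal K$ is continuous, the norm of $G-G^0$ on $L^\infty(S)$ tends to zero with the radius.

Let $\chi_{\mathcal I}$ be the characteristic function of $\bigcup_{i\in\mathcal I}B_i$. The inverses of $I+G^0\chi_{\mathcal I}$ are bounded independently of the radius. For small discs, the functions $(I+G\chi_{\mathcal I})^{-1}g$ therefore have the signs given in the table on $B_1,B_2,B_3$. We fix such a radius.

*Step 4: The process.* Let $t_*=2^{-1/2}$. Choose a smooth function $\varsigma\ge0$ that is positive exactly on $(t_*,2)$, and put

$$
\theta^1(t)=\varrho_0\exp\Big(\tfrac12\int_0^t\varsigma^2\Big)\sin\Big(\int_0^t\varsigma\,dW\Big),\qquad\theta^2(t)=\varrho_0(t_*-t)^+ .
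$$

For small $\varrho_0$, this process stays in $U$ and satisfies the hypotheses of Theorem 5.2(a). The component $\theta^1$ is a bounded martingale. It vanishes up to $t_*$ and is almost surely nonzero at each later time.

The scheme is defined for every parameter sequence, and both the iterates and the solutions are positively homogeneous in $\varrho_0$. After rescaling we may thus assume $n^*=n$, and (iii) follows from (5.4).

Let $k_0$ be the first index with $k_0h>t_*$. For every $\tau$, the iterates with $k<k_0$ are exact and have $\chi_k=0$. Moreover, $x_{k_0}=(0,0,\theta_{k_0}^1g)$.

*Step 5: Proof of (i).* Let $x^\pm$ solve $F(x,(\pm1,0))=0$. Then $x^++x^-\ne0$. Otherwise, adding the two equations would give $B|\pi x^+|=0$, and hence $x^+=0$ and $g=0$. For $k\ge k_0$,

$$
\mathbb E\,x[\theta_k]=\mathbb E(\theta_k^1)^+\,(x^++x^-).
$$

It follows that $h\sum_{k=k_0}^n\|\mathbb E\,x[\theta_k]\|_{X_1}\ge c_0>0$ for all $n$.

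On the other hand, $\mathbb E\,x_{k_0}=0$. For $k\ge k_0$, the predictor term $J_k^{-1}F_\theta\vartheta_k$ has mean zero. Furthermore,

$$
J_k^{-1}r_k=x_k-x_k^*+J_k^{-1}B\big(\phi_k^+-(\phi_k^*)^+-\chi_ke_k\big)
$$

has $X_1$ norm at most $C\|x_k-x_k^*\|_{X_1}$. Hence $\|\mathbb E\,x_k\|_{X_1}\le C\tau n\,\mathcal E_n(\tau)$ for $k\ge k_0$. The triangle inequality gives $c_0\le(1+C\tau n)\mathcal E_n(\tau)$, which is (i) with a smaller $c_0$.

*Step 6: Proof of (ii).* For $\tau=1$, the scheme reads

$$
x_{k+1}=J_k^{-1}(0,0,c(\theta_{k+1})).
$$

Thus $\phi_{k+1}=\theta_{k+1}^1(I+G\chi_k)^{-1}g$ for $k\ge k_0-1$. Depending on the sign of $\theta^1_{k+1}$, the next index set is the set of positive entries in the table or its complement. In each case it is again one of the six listed sets, and it differs from the current one.

The iteration starts from $\emptyset$, so it stays among these sets. Since $\chi_{k+1}\ne\chi_k$ and $\phi_{k+1}$ has no zeros, the residual $r_{k+1}=B(\chi_{k+1}-\chi_k)\phi_{k+1}$ never vanishes. There are only finitely many cases, so homogeneity gives

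$$
\|x_k-x[\theta_k]\|_{X_1}\ge c_1|\theta_k^1|\qquad\text{for }k\ge k_0,
$$

with $c_1>0$. Averaging proves (ii). □

In part (ii), almost surely no $\phi_k$ has a zero. That failure is therefore independent of the rule used on $\{\phi_k=0\}$.

## 7 Concluding Remarks

Under the hypotheses of [8] and with $C^{1,1}$ data, adjoint updates can locally follow a noisy parameter with one linear solve per sample. The mean error in $L^2$ is of second order in the increments, provided a small positive fraction of the residual is fed back. Section 6 shows what can go wrong at the two customary values. For $\tau=0$ the updates have mean zero, while the exact solution drifts as its active set changes. For $\tau=1$ the active sets can be trapped away from the correct one.

The threshold $\tau_0$ and the constants obtained from Lemma 3.2 are far too pessimistic to guide a computation. It remains open to find the largest admissible $\tau$ for a given problem, and to decide whether the exponent in (5.5) is sharp.

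## A Mixing Lemma

The following is a scalar form of the mixing lemma of [13]. We include its short proof.

**Lemma A.1.** *Let $U'$ be open and convex, and let $P_i,Q_i$ be finitely many convex Lipschitz functions on $U'$. Suppose that $g$ is Lipschitz and agrees at each point with some $P_i-Q_i$. Then there is a convex Lipschitz function $\rho$ on $U'$ with $\Delta_2g\le\Delta_2\rho$.*

*Proof.* At each point, $\tilde g=g+\sum_iQ_i$ agrees with one of the convex functions $H_i=P_i+\sum_{j\ne i}Q_j$. Put

$$
\rho=\tilde g+\sum_{i,j}\max\{H_i,H_j\}.
$$

Then $\rho-g$ is convex, so it suffices to show that $\rho$ is convex.

Given $\theta$ and $\vartheta$, there are indices $i,j$ and a sequence $t\downarrow0$ along which $\tilde g=H_i$ at $\theta+t\vartheta$ and $\tilde g=H_j$ at $\theta-t\vartheta$. By continuity, $\tilde g=H_i=H_j$ at $\theta$. Along this sequence,

$$
\Delta_2\rho(\theta;t\vartheta)\ge\Delta_2\big(\tilde g+\max\{H_i,H_j\}\big)(\theta;t\vartheta)\ge\Delta_2(H_i+H_j)(\theta;t\vartheta)\ge0 .
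$$

On every line, $\rho$ is thus continuous with a nonnegative upper second symmetric derivative. By Schwarz's classical criterion, it is convex. □
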